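\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{1\alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\CVX}{\mathsf{CVX}}
\newcommand{\CRIT}{\mathsf{CRIT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\TIME}{\textsc{Time}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentiable Learning from Every Initialization:\\ Convex Training Is as Powerful as PAC Learning}
\author{Claude}
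\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a neural network can simulate any efficient PAC learner, but the known simulations need special starting weights and depend on the details of the update rule. We ask how much of this power remains if the training objective must be easy to optimize from everywhere, and show that for realizable problems all of it does. Given any polynomial-time learner on $m$ examples, we construct a polynomial-size network, with fixed wiring and a trainable parameter vector, whose hinge loss with ordinary weight decay is \emph{strongly convex}. On every training set of size $m$ without conflicting labels, the unique minimizer fits the training set and reproduces the learner's classifier at all other points. Thus convex training can learn parities, and stochastic gradient descent over the training set simulates PAC learning from \emph{every} initialization, with any batch size. For the square loss we prove that the same statement is false. There we construct a network that satisfies uniform convergence and for which every approximate stationary point of the training objective generalizes as well as the given learner.
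\end{abstract}

\section{Introduction}

There are two ways to explain why gradient-based training learns. The first concerns the \emph{objective}: it is convex, or at least has no bad stationary points, and its solutions generalize. The starting point and the choice of optimizer then do not matter. The second concerns the \emph{trajectory}: a particular update rule, started at particular weights, happens to reach a good predictor.

The second kind of explanation is known to be universal. Abbe and Sandon \cite{AS20} proved that single-example stochastic gradient descent (SGD) can simulate any polynomial-time learner. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS21} extended this to mini-batches and full batches, at sufficient precision, and thereby identified differentiable learning with $\PAC$ learning. In these simulations a gradient step is a write operation on a memory that has to start out blank. The authors of \cite{AKMSS21} single out the initialization as the unrealistic part of their construction. They ask whether restricting it leads to a smaller class of learnable problems.

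The severest restriction is to give up all control of the initialization, and to ask for an explanation of the first kind. There are good reasons to expect a much smaller class. The standard convex training problems are linear and kernel methods. Convex reformulations of neural network training have exponential or infinite dimension in general \cite{Bach17,PE20}. Moreover, stochastic convex optimization can be carried out with Statistical Queries ($\SQ$) \cite{FGV17}, which cannot learn parities \cite{Kearns98}. This leads to our question:
\begin{center}
\textbf{Which problems can be learned by a polynomial-size model whose training objective\\ is convex, or at least has no bad stationary points?}
\end{center}

\paragraph{Our Contributions.} We show that, for realizable problems, the answer is \emph{all efficiently learnable ones}. Consider the usual support vector machine objective
\[
\frac1m\sum_{i=1}^m\max\{0,\,1-y_if_w(x_i)\}+\frac12\|w\|^2,
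\]
with a network $f_w$ in place of a linear predictor. Theorem~\ref{thm:cvx} turns any efficient learner into a network for which this objective is strongly convex and the minimizer computes the learner's classifier. The simulation uses no extra samples and holds pointwise, for every training set without conflicting labels. The modulus of strong convexity depends only on the sample size and the accuracy. The $\SQ$ simulation of \cite{FGV17} does not apply because it finds the minimizer of the \emph{population} objective, which in our construction can be far from the empirical one.

For the square loss, which is the loss used in \cite{AKMSS21}, the same statement fails (Theorem~\ref{thm:limit}). We obtain the algorithmic benefits of convexity anyway. Theorem~\ref{thm:crit} gives a network whose training and test losses are close at \emph{all} parameter values, and for which \emph{every} approximate stationary point predicts as well as the given learner. This is a computational counterpart of the classical fact that learnable classes are learnable by empirical risk minimization: efficiently learnable problems are learnable by an empirical risk minimization that gradient descent solves from any starting point.

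Both results apply to SGD over a fixed training set, with any batch size, any sufficiently small stepsize and logarithmically many bits of gradient precision. The initialization may be chosen by an adversary who has seen the network and the data (Corollary~\ref{cor:sgd}).

\paragraph{Initialization.} Goel et al.\ \cite{GKKZ22} showed that a randomly initialized recurrent convolutional network, with restarts, matches every learner of constant description length. Their runs succeed when the random weights happen to encode the right program. Malach et al.\ \cite{MKAS21} showed that an initialization with zero output limits gradient descent on the population loss. For standard networks there are lower bounds \cite{AB22,BS26}, as well as recent separations from all fixed feature maps on specific classes \cite{Barzilai26,CLW26}. We know of no earlier simulation of $\PAC$ learning by gradient descent that works from every initialization.

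\paragraph{Landscapes and Convexity.} Objectives without bad local minima have been designed for specific problems \cite{GLM18}. There are also generic ways to remove bad local minima \cite{LSLS18}, but this alone does not make training efficient (see also \cite{FWBH26}). For this reason all our bounds on gradients are inverse polynomial. The closest general result is due to Feldman \cite{Feldman12}: over a fixed input distribution, every $\SQ$-learnable class can be learned from any starting hypothesis by a local search that decreases the square loss. That search runs over hypotheses of growing size and stays within $\SQ$. Finally, linear programming is $\mathsf P$-complete \cite{DLR79}, but the reduction compiles the whole input into constraints. Here an example enters only through the loss of the prediction made on it, and the same predictor is used at test time.

One idea in our proofs comes from lower bounds for stochastic convex optimization. Feldman \cite{Feldman16} used exponentially many nearly orthogonal directions. Schliserman, Sherman and Koren \cite{SSK25} also encoded the sample in the parameters, in order to steer gradient descent towards a direction that overfits. We use a similar mechanism to steer towards a hypothesis that generalizes.

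\section{Learning Paradigms}\label{sec:defs}

Inputs lie in $\X=\{0,1\}^n$ and labels in $\{\pm1\}$. For a distribution or dataset $P$, let $\Loss_P(g)=\E_P\,\ell(g(x),y)$. The loss $\ell(\hat y,y)$ is either the hinge loss $\max\{0,1-y\hat y\}$ or the square loss $\frac12(\hat y-y)^2$. Norms are Euclidean and accuracy parameters are rational.

A dataset is a multiset of $m$ examples. It is \emph{conflict-free} if no input occurs with both labels. A source distribution $\D$ is \emph{realizable} if $y$ is a function of $x$, in which case all its samples are conflict-free.

\paragraph{Models and Networks.} A \emph{model} is a map $(w,x)\mapsto f_w(x)$ on $\R^p\times\X$ that is continuously differentiable in $w$. With weight decay $\lambda>0$, its \emph{objective} on $P$ is
\[
F_P(w)=\Loss_P(f_w)+\tfrac\lambda2\|w\|^2 .
\]
A \emph{network} is a feed-forward circuit with inputs $x$ and $w$. Each gate computes a fixed rational affine combination, the activation $\sigma(z)=\max\{z,0\}^2$, or the reciprocal of a value that is always at least $1$. Only $w$ is trained. A network is \emph{efficient} if its size, its range and the Lipschitz constants of $f$ and $\nabla f$ are polynomially bounded, and $f$ and $\nabla f$ can be evaluated at rational points in polynomial time.

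\paragraph{$\PAC$ Learning.} As in \cite{AKMSS21}, a $\PAC$ method $\A$ is any randomized map from $m$ examples to a predictor, and $\err(\A,\D)$ is its expected population loss. Its running time includes the time to evaluate the predictor.

An \emph{interpolating rule} assigns to each conflict-free dataset $U$ a classifier $g_U:\X\to\{\pm1\}$ that agrees with $U$. Every $\PAC$ method gives a random interpolating rule. Draw and fix the method's coins and a permutation of $[m]$. Given $U$, sort it, permute it, run the method, take the sign of the predictor, and correct the result on the points of $U$. When $U\sim\D^m$, the method sees an i.i.d.\ sequence, and for realizable $\D$ the correction can only reduce the classification error.

\paragraph{Learning by Optimization.} We define two paradigms that mention neither an initialization nor an optimizer. In both, the model may be drawn at random before the data, which accounts for the coins of a randomized learner.
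\begin{itemize}
\item A $\CVX$ method is a model and a weight decay for which the hinge objective $F_P$ is $\mu$-strongly convex for every $P$. Its error is $\E\,\Loss_\D(f_{w_S})$, where $S\sim\D^m$ and $w_S$ minimizes $F_S$.
\item A $\CRIT$ method is a model, a weight decay and a tolerance $\tau$, used with the square loss. Call $w$ \emph{$\tau$-stationary} if $\|\nabla F_S(w)\|\le\tau$. The error is $\E\sup_w\Loss_\D(f_w)$, with the supremum over all $\tau$-stationary $w\in\R^p$.
\end{itemize}

\paragraph{Classes of Problems.} A learning problem specifies a set of realizable distributions for each $n$. We also write $\PAC$, $\CVX$ and $\CRIT$ for the problems on which such methods achieve error $\eps$, with $m$, $p$, $\lambda^{\pm1}$, $1/\mu$ and $1/\tau$ bounded by $\poly(n,1/\eps)$. For $\PAC$ the choice of loss is immaterial. The subscript $\mathsf{TM}$ requires polynomial running time. The subscript $\mathsf{NN}$ requires an efficient network that can be constructed in randomized polynomial time.

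\section{Main Results: $\CVX$ and $\CRIT$ versus $\PAC$}\label{sec:results}

The first part of our main result says that every interpolating rule is, up to a small uniform error, the solution map of a convex training problem.

\begin{theorem}[$\PAC$ to $\CVX$]\label{thm:cvx}
For every interpolating rule on $m$ examples and every $\eps\in(0,1)$, there is a model with $p=\poly(n,m,1/\eps)$, $f_0\equiv0$, $|f|\le5$ and $\|\nabla f\|\le11$ such that, for the hinge loss, $\lambda=1$ and $\mu=\Theta(\eps^2/m^2)$:
\begin{enumerate}
\item[(i)] $F_P$ is $\mu$-strongly convex on $\R^p$ \textbf{for every} $P$;
\item[(ii)] \textbf{for every} conflict-free dataset $S$ of size $m$, the minimizer $w_S$ of $F_S$ satisfies
\[
|f_{w_S}(x)-g_S(x)|\le\eps\qquad\text{for all }x\in\X .
\]
\end{enumerate}
Furthermore, if the rule runs in time $\TIME$, then $f$ is an efficient network that can be constructed in time $\poly(n,m,1/\eps,\TIME)$.
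\end{theorem}

In particular, $\Loss_\D(f_{w_S})\le2\Pr_\D[g_S(x)\ne y]+\eps$. The second part concerns the square loss.

\begin{theorem}[$\PAC$ to $\CRIT$]\label{thm:crit}
There is a constant $C$ such that the following holds for the square loss. Let $\A$ be a $\PAC$ method on $m_0$ examples, let $\eps,\delta\in(0,\frac12)$, and let $m\ge Cm_0(n+\log\frac1{\eps\delta})/\eps^2$. There is a random model with $f_0\equiv0$ and $|f|\le1$, together with $\lambda,\tau\in(0,1)$ satisfying $p,1/\lambda,1/\tau\le\poly(m)$, with the following property. For every $\D$, writing $\bar\eps=\err(\A,\D)+\eps$, with probability at least $1-\delta$ over the model and $S\sim\D^m$:
\begin{enumerate}
\item[(i)] $|\Loss_\D(f_w)-\Loss_S(f_w)|\le\eps$ \textbf{for every} $w\in\R^p$;
\item[(ii)] if $S$ is conflict-free, then \textbf{every} $\tau$-stationary $w$ satisfies $\Loss_\D(f_w)\le\bar\eps$ and $F_S(w)\le20\sqrt{\bar\eps}$.
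\end{enumerate}
Furthermore, if $\A$ runs in time $\TIME$, then $f$ is an efficient network that can be constructed in randomized time $\poly(m,\TIME)$.
\end{theorem}

Since $F_S\ge0$, all stationary points are also approximate global minima when $\bar\eps$ is small. The third part shows that the two theorems cannot be merged.

\begin{theorem}[Limits of convexity]\label{thm:limit}
Suppose that $f_0\equiv0$ and that $F_P$ is convex for every $P$. Let $\Gamma_\D=\E_\D[y\nabla f_0(x)]$. For either loss and every $w$,
\[
\ip{w}{\Gamma_\D}\ge F_\D(0)-F_\D(w).
\]
Furthermore, suppose that the loss is the square loss and $|f|\le M$. Then for some $c>0$ depending only on $M$, every minimizer $w$ of any $F_S$ satisfies
\[
\ip{w}{\Gamma_\D}\ge c/2-\Loss_\D(f_w)/c .
\]
\end{theorem}

To see what this rules out, let $\D$ range over the $2^n$ parities with uniform inputs. Parseval's identity gives $\sum_\D\|\Gamma_\D\|^2=\E\|\nabla f_0(x)\|^2$, and minimizers have $\|w\|^2\le2/\lambda$. So for an efficient network with $1/\lambda\le\poly(n)$, the left-hand sides are exponentially small for most parities. A convex square-loss objective with $f_0\equiv0$ and constant range therefore leaves a constant loss. With the hinge loss, a minimizer that predicts well must pay a penalty $\frac\lambda2\|w\|^2$ of almost $1$, as it does in Theorem~\ref{thm:cvx}.

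In terms of learning problems, we get exact characterizations.

\begin{corollary}\label{cor:classes}
$\CVX=\CRIT=\PAC$ \ and \ $\CVX_{\mathsf{NN}}=\CRIT_{\mathsf{NN}}=\PAC_{\mathsf{TM}}$.
\end{corollary}

Next we state the consequence for gradient methods. Consider the iteration $w_{t+1}=w_t-\eta(\lambda w_t+\xi_t)$. Here $\xi_t$ is within distance $\rho\le1$ of a loss (sub)gradient averaged over a mini-batch. The mini-batch is drawn uniformly from $S$ and has any size, or is $S$ itself.

\begin{corollary}[Every initialization]\label{cor:sgd}
Let $S$ be conflict-free and let $w_0\in\R^p$ be arbitrary. For the model of Theorem~\ref{thm:cvx} and $\eta\le\mu/4$,
\[
\E\|w_T-w_S\|^2\le e^{-\eta\mu T}\|w_0-w_S\|^2+2\rho^2/\mu^2+400\,\eta/\mu .
\]
On the event of Theorem~\ref{thm:crit}, for some $Q=\poly(m)$ and all $\eta\le1/Q$,
\[
\E\,\Loss_\D(f_{w_T})\le21\sqrt{\bar\eps}+e^{-\eta T/Q}F_S(w_0)+Q(\rho^2+\eta).
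\]
\end{corollary}

\paragraph{One Network for All Learners.} The theorems apply in particular to the learner that runs every program of length at most $\log_2t$ for $t$ steps and selects an output on held-out data \cite{GR97}. This gives a single family of networks, of size $\poly(n,t)$ and independent of the problem, whose convex training learns every problem in $\PAC_{\mathsf{TM}}$ once $t$ is a large enough polynomial in $n$ and $1/\eps$.

\paragraph{Noisy Labels.} The theorems need only that $S$ be conflict-free. If no input has probability above $\alpha$, this fails with probability at most $m^2\alpha$, and correcting a classifier on $S$ changes its error by at most $m\alpha$. Arbitrary label noise is thus covered when $\alpha$ is small. Appending a few random bits to each input makes it so.

\paragraph{Proof Outline.} Both models have parameters $w=(u,v)$. The block $v$ enters almost linearly, so that at a stationary point it holds a sketch of the training set. The network decodes the sketch and runs the learner. The block $u$ stores hypotheses along nearly orthogonal directions (Section~\ref{sec:codes}).

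The difficulty is that the network cannot simply output the decoded hypothesis. That hypothesis may change completely when one example changes, so the objective would have a well around the sketch of every other dataset that yields a useful hypothesis. We let the decoded hypothesis enter only with a tiny coefficient, as a force on $u$. In Section~\ref{sec:cvx} this force moves $u$ a long way along a nearly flat direction of a convex function. In Section~\ref{sec:crit} it moves $u$ just past a threshold, after which the loss pulls $u$ further.

\paragraph{Fixed Weights.} Our networks have fixed internal weights, like those of \cite{MKAS21} and unlike those of \cite{AKMSS21}. Statements about all stationary points require this. Suppose that all weights are trainable and $\sigma(0)=0$. Set every weight entering or leaving a hidden unit to zero, and optimize the remaining ones. The result is a stationary point that makes no use of the hidden units.

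\section{Storing Hypotheses and Samples in a Parameter Vector}\label{sec:codes}

We need exponentially many directions such that \emph{every} bounded vector is correlated with only a few of them, and such that these few can be found. DeVore's vectors \cite{DeVore07}, combined with list decoding \cite{GS99}, have both properties. The two lemmas below are proved in Appendix~\ref{app:codes}.

\begin{lemma}[Code]\label{lem:code}
For $d\in\mathbb N$, $R\ge1$ and $\vartheta,\nu\in(0,1)$, there are explicit rational unit vectors $\phi_s$, $s\in\{0,1\}^d$, of dimension $\poly(d,R,1/\vartheta,1/\nu)$, with $|\ip{\phi_s}{\phi_{s'}}|\le\nu$ for $s\ne s'$. If $\|u\|\le R$, then at most $2R^2/\vartheta^2$ indices satisfy $\ip{u}{\phi_s}\ge\vartheta$, and they can be listed in polynomial time.
\end{lemma}

We call this a $(d,R,\vartheta,\nu)$-code. By Gershgorin's theorem, for any index set $I$,
\begin{equation}\label{eq:frame}
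\sum_{s\in I}\ip{u}{\phi_s}^2\le(1+|I|\nu)\|u\|^2,\qquad
\Big\|\sum_{s\in I}a_s\phi_s\Big\|^2\le(1+|I|\nu)\sum_{s\in I}a_s^2 .
\end{equation}

A second code stores the data. Given $\gamma\in(0,1]$, put $\Delta=\gamma/(10m)$ and let $(\varphi_x)_{x\in\X}$ be an $(n,3,5\Delta,\Delta/2)$-code. The \emph{sketch} of a dataset $U$ relative to a predictor $h$ is
\[
V(U,h)=\E_U[(y-h(x))\,\varphi_x].
\]

\begin{lemma}[Sketch]\label{lem:sketch}
Suppose $|h|\le1-\gamma$. For every vector $\bar v$, at most one conflict-free dataset $U$ of size $m$ satisfies $\|\bar v-V(U,h)\|\le2\Delta$. It can be found in polynomial time, given $\bar v$ and the ability to evaluate $h$.
\end{lemma}

We also fix two $C^1$ piecewise quadratic functions. The step $\chi:\R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le4$. The bump $\chi_r(z)=\chi(\|z\|^2/r^2)$ then satisfies
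\begin{equation}\label{eq:bump}
\|\nabla\chi_r\|\le6/r,\qquad\|\nabla^2\chi_r\|\le36/r^2 .
\end{equation}
The clip $\cl$ is odd, is the identity on $[-3,3]$, and is constant on $[4,\infty)$. It satisfies $|\cl|\le4$, $0\le\cl'\le1$ and $|\cl''|\le1$. Along any line, our models are $C^1$ with finitely many smooth pieces. Bounds on second derivatives refer to these pieces, and hence bound the Lipschitz constant of the gradient.

\section{Simulating $\PAC$ with a Convex Objective}\label{sec:cvx}

If the curvature of $f_w(x)$ in $w$ is less than $1$, then weight decay with $\lambda=1$ makes the objective convex. We use almost all of this curvature. At distance $z$ along the direction of a classifier $g$, the model will output about $\frac12z^2g$. If $g$ fits the data, the loss is about $1-\frac12z^2$ and the penalty is $\frac12z^2$. So the objective is nearly constant all the way from the zero predictor to $g$.

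\paragraph{The Model.} Use the sketch with $\gamma=1$, and write $V(U)=V(U,0)$. Set
\[
\kappa=\frac\eps{10},\qquad K=\frac6{\kappa\Delta},\qquad\mu=\frac1{640K^2},\qquad B=\frac{1000}\mu,\qquad N=\frac{72B^2}{\mu^2}.
\]
Choose a rational $a>0$ with $1-\eps/2\le a^2/2\le1-\eps/4$, and put $\beta=\mu(1+2a)\le4\mu$.

Encode each conflict-free dataset $U$ as a sorted list, and let $\phi_U$ be its vector in an $(m(n+1),3B,\mu/2,\mu/(10N))$-code. Write $z_U=\ip{u}{\phi_U}$. Define the saturating function $\Psi:[0,\infty)\to[0,4]$ by $\Psi(0)=0$ and
\[
\Psi'(e)=1\ \text{ on }[0,1],\qquad\Psi'(e)=\Big(\frac{10-e}9\Big)^2\ \text{ on }[1,10],\qquad\Psi'(e)=0\ \text{ for }e\ge10 .
\]
With sums over all conflict-free datasets of size $m$, let
\[
e_\pm(u,x)=\frac12\sum_{U:\,g_U(x)=\pm1}(z_U-\mu)_+^2,\qquad h_u(x)=\Psi(e_+)-\Psi(e_-),\qquad\omega_U(v)=\chi_{\kappa\Delta}\big(v-\kappa V(U)\big).
\]
The model is $f_w=\chi_B(w)\tilde f_w$, where
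\begin{equation}\label{eq:cvxmodel}
\tilde f_w(x)=(1-2\mu)\,h_u(x)+\kappa\,\cl(\ip{v}{\varphi_x})+10\beta\sum_U\omega_U(v)\,\cl(z_U/10)\,g_U(x).
\end{equation}
The three terms produce the prediction, collect the sketch, and push $u$ towards the decoded classifier.

\begin{lemma}[Curvature]\label{lem:curv}
For all $w$ and $x$, we have $|f_w(x)|\le5$, $\|\nabla f_w(x)\|\le11$ and $\|\nabla^2f_w(x)\|\le1-\mu$.
\end{lemma}
\begin{proof}[Proof Sketch]
Only a few nearly orthogonal directions are active at any point, so their curvatures do not add up. The last term of \eqref{eq:cvxmodel} has mixed derivatives of order $\mu K$, much larger than the slack $\mu$ left in the block $u$. But the block $v$ has constant slack, and $(\mu K)^2$ is a small multiple of $\mu$. See Appendix~\ref{app:cvx}.
\end{proof}

\begin{lemma}[Minimizer]\label{lem:min}
For conflict-free $S$, let $w_S=\big((a+\mu)\phi_S,\ \kappa V(S)\big)$. Then $\|w_S\|\le2$, the objective $F_S$ is differentiable at $w_S$ with zero gradient, and $1-\eps<g_S(x)f_{w_S}(x)<1$ for all $x$.
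\end{lemma}

Lemma~\ref{lem:min} is a direct calculation, also given in Appendix~\ref{app:cvx}.

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
The objective of a single example is the maximum of $\frac12\|w\|^2$ and $1-yf_w(x)+\frac12\|w\|^2$. Both are $\mu$-strongly convex by Lemma~\ref{lem:curv}. Maxima and averages preserve this, which gives (i). Lemma~\ref{lem:min} then gives (ii). All terms of \eqref{eq:cvxmodel} vanish at $w=0$. The network is built in Appendix~\ref{app:nn}.
\end{proof}

The same proof works for the linear loss $1-y\hat y$. In that case $F_S$ is also $2$-smooth, so its condition number is $O(m^2/\eps^2)$.

\section{The Square Loss: $\CRIT$ versus $\PAC$}\label{sec:crit}

Without convexity it is not enough to exhibit one good stationary point. We must also rule out states in which $u$ is filled with mediocre hypotheses that the loss keeps in place. We therefore let $u$ represent a normalized mixture, and show that a better hypothesis can always enter it.

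\paragraph{The Dictionary.} Use the sketch with $\gamma=\eps/20$, and let $k=\lceil21\ln(2/\delta)/\eps\rceil$. Draw a permutation of $[m]$. Let $\A_1,\dots,\A_k$ be copies of $\A$ with independently drawn, fixed coins and with outputs clipped to $[-1,1]$. For $j\in[k]$ and a sequence $W$ of $m_0$ examples, the index $s=(j,W)$ names the predictor $g_s=(1-\gamma)\A_j(W)$. An index has $d=m_0(n+1)+\lceil\log_2k\rceil$ bits.

Given a dataset $U$, sort it, permute it, and take its first $k$ consecutive blocks $W_1,\dots,W_k$ of length $m_0$. The indices \emph{proposed} by $U$ are $\I(U)=\{(j,W_j):j\le k\}$.

\paragraph{The Model.} For a sufficiently small absolute constant $c_0$, set
\begin{gather*}
\lambda=c_0\min\{\Delta,\eps^2\},\qquad B=20/\lambda,\qquad\kappa=\lambda^2/40,\qquad\theta=\lambda^4\Delta/k,\\
\zeta=\lambda\theta/16,\qquad\tau=\lambda\zeta/4,\qquad N=72B^2/\zeta^2+k .
\end{gather*}
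Take a $(d,3B,\zeta/2,\nu)$-code with $\nu=\tau/(16N)$. Write $z_s=\ip{u}{\phi_s}$ and $\bar v=\lambda v/\kappa$. Define
\[
\psi(z)=\frac{(z-\zeta)_+^3-(z-\zeta-\theta)_+^3}{3\theta},\qquad Z=1+\sum_s\psi(z_s),\qquad h_u=\frac1Z\sum_s\psi(z_s)\,g_s,
\]
\[
\pi_s(w)=\sum_{U:\,s\in\I(U)}\chi_\Delta\big(\bar v-V(U,h_u)\big),
\]
where $U$ ranges over conflict-free datasets of size $m$. The model is $f_w=\chi_B(w)\tilde f_w$, where
\begin{equation}\label{eq:critmodel}
\tilde f_w(x)=h_u(x)+\kappa\ip{v}{\varphi_x}+\theta^2\sum_s\pi_s(w)\,\cl(z_s/\theta)\,\big(g_s(x)-h_u(x)\big).
\end{equation}

\begin{lemma}[Stationary points]\label{lem:stat}
For every conflict-free $S$ of size $m$ and every $\tau$-stationary $w$,
\[
\Loss_S(f_w)\le\min_{s\in\I(S)}\Loss_S(g_s)+24\sqrt\lambda,\qquad\tfrac\lambda2\|w\|^2\le17\sqrt{\Loss_S(f_w)}+26\lambda .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The last term of \eqref{eq:critmodel} has slope of order $\theta$ in $z_s$, while its effect on $v$ is of order $\theta^2$. For small $\theta$, stationarity in $v$ therefore makes $\bar v$ a sketch of $S$, whatever $u$ contains. Stationarity in $u$ bounds $\lambda Z$, which is the marginal cost in weight decay of adding to the mixture. If a proposed predictor were noticeably better than the mixture, increasing its score $z_s$ would reduce the objective. For negative scores this is due to weight decay, for scores near zero to the last term, and for larger scores to the first term. The full proof is in Appendix~\ref{app:crit}.
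\end{proof}

Every $f_w$ is uniformly close to the convex hull of the dictionary and $0$. This gives uniform convergence even though $p\gg m$, and Theorem~\ref{thm:crit} follows (Appendix~\ref{app:crit}).

\section{Summary and Discussion}

We have shown that the universality of differentiable learning does not depend on controlling the trajectory. For networks with fixed wiring and weight decay, no restriction on the initialization reduces the class of learnable realizable problems. Neither does strong convexity of the hinge objective, nor, for the square loss, uniform convergence together with the absence of bad stationary points. Hardness arguments based on the geometry of a training objective are thus statements about a parametrization, unless the problem is hard for all algorithms.

It matters that the objective is empirical. If the population objective had no bad approximate stationary points, gradient descent on it would be an $\SQ$ algorithm. For a related reason $\mu$ has to decrease with $m$. For an $O(1)$-Lipschitz model, stability \cite{SSSS10} places $w_S$ within expected distance $O(1/(\mu\sqrt m))$ of the population minimizer. We do not know where between $\mu\approx m^{-2}$ and $\mu\approx m^{-1/2}$ universality is lost. We also leave open whether convex training is universal for the logistic loss, or for the square loss without the assumptions of Theorem~\ref{thm:limit}.

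Our networks contain a decoder and a learning algorithm, and they do not explain the success of the architectures used in practice. What they show is that a narrower theory of deep learning has to use properties of the architecture. Assumptions on the starting point, or on the shape of the objective in the two senses studied here, are not enough.

\appendix

\section{Codes and Sketches: Proofs of Lemmas~\ref{lem:code} and~\ref{lem:sketch}}\label{app:codes}

We use the following theorem of Guruswami and Sudan \cite{GS99}. Given a set $H\subseteq\mathbb F_q^2$ and $d\ge1$, one can list, in time $\poly(q,d)$, all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{d|H|}$ points of $H$.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $q$ be the least power of $4$ that exceeds both $d/\nu$ and $64d(R/\vartheta)^6$. Let $\phi_s\in\R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of the polynomial over $\mathbb F_q$ with coefficient vector $s$. Two such graphs share fewer than $d$ points, so inner products lie in $[0,d/q]$.

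Suppose that $J=\lfloor2R^2/\vartheta^2\rfloor+1$ indices satisfied $\ip{u}{\phi_s}\ge\vartheta$. Since $Jd/q\le1$, inequality \eqref{eq:frame} with $d/q$ in place of $\nu$ would give $J\vartheta^2\le2R^2$, a contradiction.

To list the indices, let $H$ be the set of coordinates at which $u$ is at least $\vartheta/(2\sqrt q)$. Then $|H|\le4qR^2/\vartheta^2$. Coordinates outside $H$ contribute at most $\vartheta/2$ to $\ip{u}{\phi_s}$. So if $\ip{u}{\phi_s}\ge\vartheta$, the Cauchy--Schwarz inequality shows that the graph of $s$ meets $H$ in at least $q\vartheta^2/(4R^2)$ points. By the choice of $q$, this exceeds $\sqrt{d|H|}$. We run the list decoder and test each candidate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Suppose that $U$ qualifies. Let $n_x$ be the multiplicity of $x$ in $U$ and $y_x$ its label. The coefficients of $V(U,h)$ have absolute sum at most $2$. Hence $\|\bar v\|\le3$ and, for every $x$,
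\[
\Big|\ip{\bar v}{\varphi_x}-\frac{n_x}m\big(y_x-h(x)\big)\Big|\le2\Delta+2\cdot\frac\Delta2=3\Delta .
\]
The subtracted term is $0$ if $n_x=0$. Otherwise it has the sign of $y_x$ and magnitude at least $\gamma/m=10\Delta$.

So the inputs of $U$ are exactly those with $|\ip{\bar v}{\varphi_x}|\ge5\Delta$, and Lemma~\ref{lem:code} applied to $\pm\bar v$ finds them. The sign gives $y_x$. Finally, $m\ip{\bar v}{\varphi_x}/(y_x-h(x))$ is within $0.3$ of the integer $n_x$. This determines $U$, and we can check whether the resulting candidate qualifies.
\end{proof}

\section{The Convex Model: Proofs of Lemmas~\ref{lem:curv} and~\ref{lem:min}}\label{app:cvx}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Since $f$ vanishes for $\|w\|\ge\sqrt2B$, we may assume $\|w\|\le2B$. We bound the second derivative of each term of \eqref{eq:cvxmodel} in a direction $(\dot u,\dot v)$.

\emph{First term.} Call $U$ active if $z_U>\mu$. By Lemma~\ref{lem:code}, at most $N$ datasets are active. For a vector $b$ with $e=\frac12\|b\|^2$, the Hessian of $b\mapsto\Psi(e)$ is $\Psi'(e)I+\Psi''(e)bb^\top$. Its eigenvalues are among $\Psi'(e)\in[0,1]$ and $\Psi'(e)+2e\Psi''(e)$. The latter equals $\Psi'(e)$ unless $1<e<10$. In that range, with $r=(10-e)/9\in(0,1)$, it equals
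\[
5r^2-\tfrac{40}9r\in\big[-\tfrac{80}{81},\tfrac59\big].
\]
So this Hessian has norm at most $1$. The quantities $e_+$ and $e_-$ depend on disjoint sets of scores. By \eqref{eq:frame}, the second derivative of the first term is therefore at most
\[
(1-2\mu)\sum_{U\text{ active}}\ip{\dot u}{\phi_U}^2\le(1-2\mu)(1+\mu/10)\|\dot u\|^2\le(1-1.9\mu)\|\dot u\|^2
\]
in absolute value. Also $|h_u|\le4$, and $\|\nabla h_u\|^2\le2\sum_\pm2e_\pm\Psi'(e_\pm)^2\le80$.

\emph{Second term.} Its value, gradient and second derivative are bounded by $4\kappa$, $\kappa$ and $\kappa\|\dot v\|^2$, where $\kappa\le0.1$.

\emph{Third term.} By Lemma~\ref{lem:sketch}, the functions $\omega_U$ have disjoint supports. By \eqref{eq:bump}, their first and second derivatives are bounded by $K$ and $K^2$. So the third term has value at most $40\beta$ and gradient at most $\beta+40\beta K$. Since $\beta\le4\mu$, its second derivative is at most
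\[
0.4\mu\|\dot u\|^2+8\mu K\|\dot u\|\|\dot v\|+160\mu K^2\|\dot v\|^2\le0.5\mu\|\dot u\|^2+320\mu K^2\|\dot v\|^2=0.5\mu\|\dot u\|^2+0.5\|\dot v\|^2
\]
in absolute value.

Adding the three terms gives $|\tilde f|\le5$, $\|\nabla\tilde f\|\le10$ and $\|\nabla^2\tilde f\|\le\max\{1-1.4\mu,\,0.6\}=1-1.4\mu$. By \eqref{eq:bump}, the factor $\chi_B$ adds at most $30/B\le1$ to the gradient bound, and at most $120/B+180/B^2\le0.3\mu$ to the Hessian bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
We have $a<\sqrt2$ and $\|V(S)\|\le1$, so $\|w_S\|\le2$. At $w_S$, we have $z_S=a+\mu$ and $z_U\le2\mu/(10N)<\mu$ for $U\ne S$. Hence, in a neighborhood of $w_S$, only $S$ is active and $e_\pm<1$. In that neighborhood we also have $\chi_B=\omega_S=1$, and the clips that appear act as the identity. Thus
\[
f_w(x)=\Big[\tfrac12(1-2\mu)(z_S-\mu)^2+\beta z_S\Big]g_S(x)+\kappa\ip{v}{\varphi_x}.
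\]
At $w_S$ this gives $|g_S(x)f_{w_S}(x)-a^2/2|\le10\mu+\kappa^2<\eps/4$, which proves the last claim.

On the examples of $S$ we have $y=g_S(x)$, so the hinge is in its linear part near $w_S$. There,
\[
F_S(w)=1-\tfrac12(1-2\mu)(z_S-\mu)^2-\beta z_S-\kappa\ip{v}{V(S)}+\tfrac12\|u\|^2+\tfrac12\|v\|^2 .
\]
At $w_S$, the gradient in $v$ is $v-\kappa V(S)=0$. The gradient in $u$ is $\big[a+\mu-(1-2\mu)a-\beta\big]\phi_S=0$.
\end{proof}

\section{The Square-Loss Model: Proofs of Lemma~\ref{lem:stat} and Theorem~\ref{thm:crit}}\label{app:crit}

\paragraph{Properties of $\psi$.} Put $b=(z-\zeta)_+$. Then $\psi=b^3/(3\theta)$ for $b\le\theta$, and $\psi=b^2-b\theta+\theta^2/3$ for $b\ge\theta$. Checking the two cases gives
\begin{equation}\label{eq:psi1}
\psi\le b^2,\qquad\psi'^2\le4\psi,\qquad b\psi'\le3\psi,\qquad0\le\psi'\le b^2/\theta,\qquad\psi'(z)\ge z\ \text{ for }z\ge3\theta .
\end{equation}
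If $z\ge2\zeta$ then $z\le2b$. If $\zeta<z<2\zeta$ then $b^2\le\zeta z$. Together with \eqref{eq:psi1}, this yields
\begin{equation}\label{eq:psi2}
z\psi'(z)\le6\psi(z)+(\zeta/\theta)z^2\qquad\text{for all }z>\zeta .
\end{equation}

\paragraph{Properties of the Model.} Let $\|w\|\le2B$, and call $s$ active if $z_s>\zeta$. Since $|h_u|\le1-\gamma$, Lemma~\ref{lem:sketch} shows that at most one dataset contributes to the $\pi_s$. So $\pi_s\in[0,1]$, and at most $k$ of them are nonzero. The set $I$ of indices that are active or have $\pi_s>0$ has size at most $N$, so \eqref{eq:frame} holds on $I$ with factor $2$. By \eqref{eq:psi1},
\[
\nabla_uh_u(x)=\frac1Z\sum_s\psi'(z_s)\big(g_s(x)-h_u(x)\big)\phi_s,\qquad\|\nabla_uh_u(x)\|\le\frac{2\sqrt{8(Z-1)}}Z\le3 .
\]
It follows that $\|\nabla\pi_s\|\le(6/\Delta)(40/\lambda+3)$, with $\nabla\pi_s=0$ wherever $\pi_s=0$.

In the last term of \eqref{eq:critmodel}, the derivatives that fall on $\pi_s$ or $h_u$ have total norm $O(k\theta^2/(\lambda\Delta))=O(\lambda^3\theta)$. For small $c_0$ this is at most $\tau/4=\lambda^2\theta/256$. Therefore, up to an error of norm at most $\tau/4$,
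\begin{equation}\label{eq:grad}
\nabla\tilde f_w(x)=\Big(\sum_{s\in I}c_s\big(g_s(x)-h_u(x)\big)\phi_s,\ \ \kappa\varphi_x\Big),\qquad c_s=\frac{\psi'(z_s)}Z+\theta\,\pi_s\,\cl'(z_s/\theta)\in[0,2].
\end{equation}
Also,
\begin{equation}\label{eq:close}
|\tilde f_w-h_u|\le2B\kappa+8k\theta^2\le2\lambda\le\gamma .
\end{equation}
After multiplying by $\chi_B$, we get $|f|\le1$ and $\|\nabla f\|\le5$ on all of $\R^p$. At any point only polynomially many terms are nonzero, and each has polynomially bounded first and second derivatives. So $\nabla f$ is $\poly(m)$-Lipschitz. Clearly $f_0\equiv0$.

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
The loss gradient has norm at most $10$, so $\lambda\|w\|\le11$. Hence $\|w\|<B$, and $f=\tilde f$ near $w$. Write $h=h_u$ and $r=y-f_w(x)$, and define the \emph{gain} of an index by
\[
G_s=\E_S\big[r\,(g_s-h)\big]\in[-4,4].
\]
By stationarity and \eqref{eq:grad},
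\begin{equation}\label{eq:stat}
\big\|\lambda v-\kappa\,\E_S[r\varphi_x]\big\|\le\tfrac32\tau,\qquad\Big\|\lambda u-\sum_{s\in I}c_sG_s\phi_s\Big\|\le\tfrac32\tau .
\end{equation}
Take the inner product of the second vector with $\phi_s$. The other indices contribute at most $8N\nu=\tau/2$, so
\begin{equation}\label{eq:coord}
|\lambda z_s-c_sG_s|\le2\tau=\lambda\zeta/2\qquad\text{for all }s\in I .
\end{equation}
In particular, every active index has $G_s>0$.

\emph{Step 1: the sketch is correct.} By \eqref{eq:close} and \eqref{eq:stat},
\[
\|\bar v-V(S,h)\|\le\frac{3\tau}{2\kappa}+2\lambda\le3\lambda\le\Delta .
\]
Hence $\pi_s=1$ for all $s\in\I(S)$. Moreover $\|\bar v\|\le3$, which gives $\frac\lambda2\|v\|^2\le\lambda^2$.

\emph{Step 2: the mixture has room.} Take the inner product of the second vector in \eqref{eq:stat} with $u$. Since $\cl'(z_s/\theta)=0$ for $|z_s|\ge4\theta$,
\[
\lambda\|u\|^2\le\frac1Z\sum_{s\text{ active}}z_s\psi'(z_s)G_s+16k\theta^2+\tfrac32\tau B .
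\]
The last two terms sum to at most $\lambda^2$. The active gains lie in $(0,4]$, so \eqref{eq:psi2} and \eqref{eq:frame} bound the first term by
\[
\frac6Z\sum_s\psi(z_s)G_s+\frac{8\zeta}\theta\|u\|^2 .
\]
Now $\sum_s\psi(z_s)(g_s-h)=Zh-(Z-1)h=h$. Thus $\sum_s\psi(z_s)G_s=\E_S[rh]\le2$. Since $8\zeta/\theta=\lambda/2$, we obtain
\begin{equation}\label{eq:norm}
\tfrac\lambda2\|u\|^2\le12/Z+\lambda^2 .
\end{equation}
By \eqref{eq:psi1} and \eqref{eq:frame}, $Z-1\le2\|u\|^2$. Hence $\lambda Z\le48/Z+2\lambda$. Either $Z<4$, or this inequality gives $\lambda Z^2\le96$. In both cases $\lambda Z\le10\sqrt\lambda$.

\emph{Step 3: proposed indices have small gain.} Let $s\in\I(S)$ have $G_s>0$. By \eqref{eq:coord}, $z_s\ge-\zeta/2\ge-\theta$. There are two cases.
\begin{itemize}
\item If $z_s\le3\theta$, then $c_s\ge\theta$ by Step 1, and \eqref{eq:coord} gives $G_s\le4\lambda$.
\item If $z_s>3\theta$, then $c_s\ge z_s/Z$ by \eqref{eq:psi1}, and \eqref{eq:coord} gives $G_s\le2\lambda Z$.
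\end{itemize}
So $G_s\le20\sqrt\lambda$ for every $s\in\I(S)$. By convexity of the square loss in the prediction, and by \eqref{eq:close},
\[
\Loss_S(f_w)-\Loss_S(g_s)\le\E_S\big[r\,(g_s-f_w)\big]\le G_s+4\lambda\le24\sqrt\lambda .
\]

\emph{Step 4: the penalty.} Since $|h|\le1-1/Z$, every example has $1/Z\le|y-h(x)|\le|r|+2\lambda$. Thus $1/Z\le\sqrt{2\Loss_S(f_w)}+2\lambda$. Substituting into \eqref{eq:norm} and adding the bound on $v$ from Step 1 gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
For large $C$ we have $m\ge km_0$, so the construction is well defined. Let $\mathcal G$ consist of the dictionary and the zero function, and condition on the model. For a convex combination $h=\sum_{g\in\mathcal G}\alpha_gg$,
\[
\Loss_P(h)=\sum_{g,g'}\alpha_g\alpha_{g'}\,\tfrac12\E_P\big[(y-g)(y-g')\big].
\]
Apply Hoeffding's inequality to each of the at most $(2^d+1)^2$ pairs. With probability at least $1-\delta/2$, we get $|\Loss_S-\Loss_\D|\le\eps/10$ on the whole convex hull. By \eqref{eq:close}, every $f_w$ is within $2\lambda$ of $\chi_B(w)h_u$, which lies in the hull. The loss is $2$-Lipschitz on $[-1,1]$, so $|\Loss_S(f_w)-\Loss_\D(f_w)|\le\eps/10+8\lambda\le\eps/5$. This proves (i).

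Sorting $S$ and permuting it at random gives an i.i.d.\ sequence. So the losses $\Loss_\D(\A_j(W_j))$ of its $k$ blocks are independent, each with mean at most $\min\{2,\err(\A,\D)\}$. By Markov's inequality, each is at most $\err(\A,\D)+\eps/10$ with probability at least $\eps/21$. With probability at least $1-\delta/2$, this happens for some block. The factor $1-\gamma$ adds at most $\eps/10$ to its loss.

On both events, Lemma~\ref{lem:stat} shows that every $\tau$-stationary $w$ has
\[
\Loss_S(f_w)\le\err(\A,\D)+3\eps/10+24\sqrt\lambda\le\err(\A,\D)+\eps/2 .
\]
Hence $\Loss_\D(f_w)\le\bar\eps$. Using $\Loss_S(f_w)\le2$, we also get $F_S(w)\le(\sqrt2+17)\sqrt{\bar\eps}+26\lambda\le20\sqrt{\bar\eps}$. The network is built in Appendix~\ref{app:nn}.
\end{proof}

\section{Implementing the Models as Networks}\label{app:nn}

The identity $z^2=\sigma(z)+\sigma(-z)$ gives squares, and hence products. A $C^1$ piecewise polynomial with breakpoints $b_i$ is a polynomial plus a sum of polynomial multiples of $\sigma(z-b_i)$. So $\chi$, $\cl$, $\Psi$ and $\psi$ are computed exactly by networks of constant size. It remains to handle the exponentially long sums.

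\paragraph{Local Tables.} Given $x$ and a rational $\hat w=(\hat u,\hat v)$ with $\|\hat w\|\le3B$, compute a table containing:
\begin{itemize}
\item the indices whose score at $\hat u$ is at least half the activity threshold, found by Lemma~\ref{lem:code};
\item the dataset $U$, if any, that Lemma~\ref{lem:sketch} decodes at $\hat w$, and the indices it proposes ($U$ itself in \eqref{eq:cvxmodel}, and $\I(U)$ in \eqref{eq:critmodel});
\item the code vectors of all these indices, of $x$ and of the inputs of $U$, and the values of the corresponding predictors at $x$ and at the inputs of $U$.
\end{itemize}
For \eqref{eq:cvxmodel} we decode $\hat v/\kappa$ with $h=0$. For \eqref{eq:critmodel} we decode $\lambda\hat v/\kappa$ with $h=h_{\hat u}$, which the first list lets us evaluate. Unused slots receive the zero code vector and so contribute nothing. Numbers are written in binary over a common denominator. The table is computed in polynomial time, and hence by a Boolean circuit of polynomial size.

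Let $\alpha$ be a sufficiently small inverse polynomial, and suppose that $\|w\|\le2B$ and $\|w-\hat w\|_\infty\le\alpha$. Every index that is active at $w$ is in the table. A dataset whose bump is nonzero at $w$ has sketch error below $\sqrt2\Delta$ at $w$, hence at most $2\Delta$ at $\hat w$, so it is the decoded one.

Therefore $\tilde f_w(x)=\mathcal N(w,\text{table})$, where $\mathcal N$ is the fixed network, of polynomial size and constant depth, that evaluates \eqref{eq:cvxmodel} or \eqref{eq:critmodel} over the listed terms. Its only reciprocal gate is applied to $Z$, which is at least $1$ for any table. Taking $\hat w=w$ shows that $f$ and $\nabla f$ can be evaluated exactly in polynomial time.

\paragraph{Rounding Inside the Network.} Rounding $w$ to $\hat w$ is discontinuous. We use several shifted roundings, a standard device (see, e.g., \cite{DGP09}). For $j=0,\dots,p$, cut each coordinate axis at the points of $\alpha(\mathbb Z+\frac j{p+1})$ that lie in $[-3B,3B]$. Put $\alpha'=\alpha/(2p+2)$. A coordinate is at distance less than $\alpha'$ from the cuts of at most one grid. Since there are $p+1$ grids, in one of them all $p$ coordinates are at distance at least $\alpha'$ from the cuts.

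Let $q_j(w)\in[0,1]$ be a product of $C^1$ piecewise quadratic factors, one for each coordinate. A factor is $1$ at distance at least $\alpha'$ from the cuts of grid $j$, and $0$ at distance at most $\alpha'/2$ from them. Center a smooth step of width $\alpha'$ at each cut. Whenever $q_j(w)>0$, these steps give the exact unary encoding of the cell containing $w$.

Feed this encoding and $x$ to the Boolean circuit that computes the table at the center of the cell, implementing NAND by $1-b_1b_2$. All wires of this circuit remain in $[0,1]$ for every $w$. Writing $\text{table}_j$ for its output, we have
\[
f_w(x)=\chi_B(w)\sum_{j=0}^p\Big(q_j(w)\prod_{i<j}\big(1-q_i(w)\big)\Big)\,\mathcal N(w,\text{table}_j).
\]
Indeed, both sides vanish if $\|w\|>2B$. Otherwise the weights in the sum add up to $1$, because some $q_j$ equals $1$, and each nonzero weight multiplies $\tilde f_w(x)$. The right-hand side is a network of polynomial size that can be constructed in polynomial time. \qed

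\section{Proofs of Theorem~\ref{thm:limit} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For both losses $\nabla F_\D(0)=-\Gamma_\D$, so the first claim is the tangent inequality at $0$.

For the second claim, $F_S(w)\le F_S(0)=\frac12$ gives $\lambda\|w\|^2\le1$. Fix $(x,y)$. Let $z(t)=yf_{tw}(x)$ and $\ell=\frac12(1-z(1))^2$. It suffices to prove $z'(0)\ge c/2-\ell/c$ and to average over $\D$. By convexity for the examples $(x,\pm y)$, both functions
\[
H_\pm(t)=(1\pm z(t))^2+t^2
\]
are convex. The inequalities $H_+(t\pm1)\ge H_+(t)\pm H_+'(t)$ give
\[
2\,|(1+z)z'|\le(1+M)^2+1-(1+z)^2 .
\]
Hence $|z'|\le\Lambda:=(1+M)^2/2$ wherever $z\ge0$. Put $c=(\Lambda+2)^{-2}\le\frac14$. We also have $H_-(t)\ge1-2tz'(0)$ for all $t$.

Suppose first that $\ell\le2c^2$. Then $|z(1)-1|\le2c$, and the bound on $z'$ keeps $|z-1|\le(\Lambda+2)c=\sqrt c$ on $[1-c,1]$. Thus $H_-(1-c)\le c+(1-c)^2=1-c(1-c)$, which gives $z'(0)\ge c/2$.

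If instead $\ell>2c^2$, then $H_-(1)=1+2\ell$ gives $z'(0)\ge-\ell\ge c/2-\ell/c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
Apply Theorem~\ref{thm:cvx} to the random interpolating rule of a $\PAC$ method, and Theorem~\ref{thm:crit}, with $\delta=\eps$, to the method itself. If the method has error at most $\eps$, both simulations have error $O(\eps)$.

Conversely, a minimizer or stationary point is computed from $m$ examples, so it defines a $\PAC$ method. For an efficient network it can be found in polynomial time. Subgradient descent from the origin approximates the minimizer of a strongly convex objective to any inverse polynomial accuracy. Gradient descent from the origin finds a $\tau$-stationary point of a nonnegative objective with a polynomially Lipschitz gradient. Both tolerate sufficiently small inverse polynomial rounding errors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
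For the convex model, let $D_t=\|w_t-w_S\|$. The step direction has norm at most $D_t+14$, and its conditional mean is within $\rho$ of a subgradient of $F_S$. By strong convexity and $\eta\le\mu/4$,
\[
\E_tD_{t+1}^2\le(1-2\eta\mu)D_t^2+2\eta\rho D_t+\eta^2(2D_t^2+392)\le(1-\eta\mu)D_t^2+\frac{2\eta\rho^2}\mu+392\eta^2 ,
\]
where $\E_t$ conditions on the past. Iterating gives the first bound.

For the square-loss model, suppose $\|\nabla F_S(w)\|>\tau$. Then $\lambda\|w\|\le\|\nabla F_S(w)\|+10\le11\|\nabla F_S(w)\|/\tau$, and the loss is at most $2$. Combining this case with Theorem~\ref{thm:crit}(ii) gives an approximate Polyak--\L{}ojasiewicz inequality on all of $\R^p$:
\[
F_S(w)\le20\sqrt{\bar\eps}+Q_0\|\nabla F_S(w)\|^2,\qquad Q_0=63/(\lambda\tau^2).
\]
Let $Q_1=\poly(m)$, with $Q_1\ge1$, be a Lipschitz constant of $\nabla F_S$. The step direction differs from $\nabla F_S(w_t)$ by at most $21$, and by at most $\rho$ in conditional mean. For $\eta\le1/(4Q_1)$, the descent lemma gives
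\[
\E_tF_S(w_{t+1})\le F_S(w_t)-\tfrac\eta2\|\nabla F_S(w_t)\|^2+\eta\rho^2+441Q_1\eta^2 .
\]
Combining the last two displays and iterating,
\[
\E F_S(w_T)\le20\sqrt{\bar\eps}+e^{-\eta T/(2Q_0)}F_S(w_0)+2Q_0(\rho^2+441Q_1\eta).
\]
Finally, $\Loss_\D(f_w)\le F_S(w)+\eps$ by Theorem~\ref{thm:crit}(i), and $\eps\le\sqrt{\bar\eps}$. Take $Q=882Q_0Q_1$.
\end{proof}

\end{document}
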